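# A Polynomial-Time Approximation Scheme for Task Assignment with Shared Soft Deadlines, for a Fixed Number of Robots or Any Number of Identical Robots

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study multi-robot task assignment in which tasks have unequal durations and soft deadlines. The payoff of a task is an arbitrary nonincreasing function of its completion time, shared by all robots and capped at a robot-dependent value. We give a polynomial-time approximation scheme (PTAS) for any fixed number of robots, each with its own durations, caps and time budget. We also give a PTAS for any number of identical robots. Neither scheme relaxes a deadline or a budget. The one-robot case contains the generalized incremental knapsack problem, for which Faenza, Segev and Zhang obtained ratio 1/2 − ε in polynomial time and 1 − ε in quasi-polynomial time. For any number of robots with arbitrary robot-dependent nonincreasing payoffs, we obtain ratio 1 − 1/e − ε, and ratio 1 − ε when every robot type has sufficiently many copies. Finally, we show that robot-dependent deadlines rule out a PTAS already for two robots, unless P = NP.**

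## I. Introduction

Luo, Chakraborty and Sycara [1] showed that an auction assigns tasks with deadlines to robots almost optimally. Their model makes two assumptions. Every task takes one unit of time, and its payoff does not depend on when it is done, provided the deadline is met. They close by proposing to study unequal durations, first for one robot and then for a team.

Applications suggest dropping both assumptions. In disaster recovery, clearing one road may take a hundred times longer than clearing another, and a cleared road is worth less with every hour of delay. Moreover, each road loses value in its own way.

Either assumption can be dropped separately for a single robot. With unit durations, time-dependent payoffs give a matching problem. With hard deadlines, the chosen tasks can be run in deadline order, so dynamic programming applies [3], [4].

When both are dropped, no order of the tasks is known in advance. The one-robot problem is then strongly NP-hard [6] and contains the *generalized incremental knapsack problem*. For that problem, Faenza, Segev and Zhang [5] gave a (1/2 − ε)-approximation and a quasi-polynomial-time scheme, which left open whether a PTAS exists.

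The problem of this paper is the following. *There are m robots and n tasks. Robot i has a time budget B_i and needs time p_ij for task j. If it completes the task at time t, it earns g_ij(t), a nonincreasing function of t. Choose disjoint task sequences for the robots so as to maximize the total payoff.* We say that deadlines are *shared* if g_ij(t) = min{a_ij, f_j(t)}, where the nonincreasing function f_j does not depend on the robot.

For every fixed ε > 0 we give deterministic polynomial-time algorithms with the following ratios.

| Team | Payoffs | Ratio |
|---|---|---|
| Fixed number of robots | Shared deadlines | 1 − ε |
| Any number of identical robots | Any nonincreasing | 1 − ε |
| Any number of types, each with at least q(ε) robots | Any nonincreasing | 1 − ε |
| Any team | Any nonincreasing | 1 − 1/e − ε |

Here q(ε) = O(ε⁻² log(1/ε)). The first row is the main result, and it gives a PTAS for generalized incremental knapsack. The other rows follow from it by known rounding methods.

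## II. Related Work

For one machine and hard deadlines, Lawler and Moore [3] gave a pseudopolynomial algorithm and Sahni [4] a fully polynomial scheme. The journal version [2] of [1] treats unequal durations with hard deadlines and derives a constant-factor auction from a single-robot subroutine.

In incremental knapsack problems, capacity grows over time and inserted items stay in the knapsack. In the classical version, the payoff functions of all items are multiples of one common function. Bienstock, Sethuraman and Ye [6] proved this version strongly NP-hard. Schemes for special cases appear in [6], [7], [8], and Aouad and Segev [9] gave a PTAS for the whole classical version. The closest work to ours is [5], which allows each item its own function. To our knowledge, its ratio 1/2 − ε was the best known in polynomial time.

With a single hard deadline for all tasks, our problem is the generalized assignment problem. It is APX-hard when the number of robots is part of the input [10]. Fleischer et al. [11] obtained ratio 1 − 1/e − ε from a configuration linear program, and Feige and Vondrák [12] improved this slightly. Section V uses the method of [11], together with interval rounding in the style of [13], [14].

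Lemma 1 uses the standard shifting technique [15], and Lemma 4 uses Graham's list scheduling [16]. The new step is a structure theorem. Some near-optimal schedule can be built by considering each task once, with only constantly many time windows open, so that the set of tasks already considered always belongs to a family of polynomial size.

## III. Problem Formulation

Durations p_ij and budgets B_i are positive integers written in binary. Each g_ij maps positive integers to nonnegative rationals and is nonincreasing. It may be given by its breakpoints or by a polynomial-time evaluation procedure. For real t > 0 we set g_ij(t) = g_ij(⌈t⌉), and likewise for f_j.

A *schedule* gives each robot i a sequence of tasks of total duration at most B_i, with no task used twice. The robot runs its sequence from time 0 without preemption. A task j completed by robot i at time C_j earns g_ij(C_j), and an unassigned task earns nothing. We allow unassigned tasks because, with unequal durations, deciding whether all tasks fit is NP-hard. OPT denotes the maximum total payoff. Deleting a task or removing idle time never lowers the payoff of another task.

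Shared deadlines cover two cases of particular interest.

- **Hard deadlines.** Let f_j(t) = max_i a_ij for t ≤ d_j and f_j(t) = 0 afterwards. This gives the payoffs and deadlines of [1], for nonnegative a_ij.
- **Generalized incremental knapsack.** There are capacities W_1 ≤ … ≤ W_T. Item j has weight p_j and earns c_js ≥ 0 if it is inserted in period s. Take one robot with budget W_T, no caps, and f_j(t) = max{c_js : W_s ≥ t}, where an empty maximum is 0.

To check the second reduction, note that sorting a knapsack solution by insertion period gives a schedule of at least the same payoff. Conversely, given a schedule, insert each item in a period attaining f_j(C_j). The items inserted by period s all complete by time W_s, so they fit.

## IV. Algorithm Design and Performance Analysis

Throughout this section deadlines are shared. Let ε = 1/κ for an integer κ ≥ 2, and set

$$k=23\kappa,\qquad R=\kappa^{\kappa-1},\qquad \Delta=\lceil\log_2(12mR(k+1)\kappa)\rceil,\qquad K=m\big(5k(\Delta+1)+k+1\big).$$

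These numbers depend only on m and ε.

### A. Basic Idea and Concepts

A dynamic program that moves forward in time must know which tasks it has already used, and there are exponentially many possibilities. We remove this need as follows.

By giving up an ε fraction of the payoff, each robot gains idle windows of geometrically growing lengths. A window can hold the robot's most profitable small tasks per unit time. Once a task fits in such a window, there is no reason to run it later on that robot. If a task keeps its value but is not dense enough for the window, little is lost by not running it much earlier. Each task therefore matters only during a bounded range of scales.

**Narrow instances.** An instance is *narrow* if every task j has a number v_j > 0 such that all a_ij and all f_j(t) lie in {0} ∪ [v_j, Rv_j].

**Lemma 1.** In polynomial time one can construct κ narrow instances with these properties. One of them has optimum at least (1 − 2ε)OPT. Any schedule for any of them can be converted into a schedule for the original instance with at least 1 − ε times its payoff.

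*Proof.* Let F be the largest payoff of a one-task schedule, and assume F > 0. No scheduled task earns more than F, and F ≤ OPT. Tasks earning less than εF/n thus contribute at most εOPT.

For each shift s ∈ {0, …, κ − 1}, consider the *bands* [v, Rv) with v = κ^{hκ+s+1} and h an integer. Every positive number lies outside all bands for exactly one shift. So for some shift, the optimal schedule earns at most εOPT from payoffs outside the bands.

For each task and each band meeting [εF/n, F], create a copy with the same durations. Its payoff is φ(g_ij(t)), where φ(y) = min{y, Rv} for y ≥ v and φ(y) = 0 otherwise. Since φ is nondecreasing, this equals min{φ(a_ij), φ(f_j(t))}. The new instance is therefore narrow and has shared deadlines. As φ fixes its own band, the first claim follows.

Consecutive bands are separated by a factor κ. In any schedule, the positive payoffs of the copies of one task therefore decrease geometrically, with ratio at most ε. Keeping only the best copy retains at least a 1 − ε fraction. ∎

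Until Theorem 2, we work with one narrow instance, and n and OPT refer to it. Let P = max_i Σ_j p_ij and E = 1 + ⌈log₂ P⌉.

**Shortlists.** Task j is *alive* at time t if f_j(t) > 0. For each robot i, order the tasks by nonincreasing *density* v_j/p_ij, breaking ties by index.

For a time t and an integer e ≥ 1, a *candidate* is a task that is alive at t and has a_ij > 0 and p_ij ≤ 2^{e−1}. Let G_i(t, e) be the longest prefix of the candidates whose total duration on robot i is at most 2^e. Define the *shortlist*

$$L_i(t,e)=\bigcup_{1\le e'\le e}G_i(t,e')$$

and the set of *settled* tasks

$$Z_i(t,e)=\{j: f_j(t)=0\}\ \cup\ \{j\in L_i(t,e): f_j(t)\le a_{ij}\}.$$

**Lemma 2.** Let t ≤ t′ and e ≤ e′.

(a) The total duration of L_i(t, e) on robot i is less than 2^{e+1}.

(b) If j ∈ L_i(t, e) is alive at t′, then j ∈ L_i(t′, e′).

(c) Z_i(t, e) ⊆ Z_i(t′, e′).

*Proof.* Part (a) is a geometric sum. For (b), suppose j ∈ G_i(t, e″) with e″ ≤ e. Increasing t only removes candidates, so the total duration of the candidates up to j does not increase. Hence j ∈ G_i(t′, e″). Part (c) follows from (b) because f_j is nonincreasing. ∎

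Let 𝒵 consist of the set of all tasks and all unions

$$\bigcup_{i\in I}Z_i(t_i,e_i),$$

where I is a possibly empty set of robots, t_i ∈ {1, …, P} and e_i ∈ {1, …, E}.

For fixed i and e, the set Z_i(t, e) changes only when some f_j(t) becomes zero or becomes at most a_ij. These at most 2n times can be found by binary search. So 𝒵 has at most ((2n + 1)E + 1)^m + 1 members and can be listed explicitly.

**Bins.** The *time grid* of robot i is

$$\mathcal T_i=\Big\{\sum_{j\in X}p_{ij}+c\,2^e/n\ :\ |X|\le k+1,\ c\in\{0,\dots,(k+11)n\},\ 1\le e\le E\Big\}.$$

A *bin* on robot i is an interval inside [0, B_i] with both endpoints in 𝒯_i, together with a *unit* u. The unit is either some p_ij or some 2^e/n with 1 ≤ e ≤ E. The length of the bin must be a whole number of units, between 1 and 3n.

A task j placed in the bin consumes ⌈p_ij/u⌉ units. It is credited with the value of g_ij at the bin's right endpoint.

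### B. Algorithm Design

The algorithm finds a maximum-weight path in a directed graph. A *state* consists of:

- a set S ∈ 𝒵 of tasks already considered;
- a frontier y_i ∈ 𝒯_i for each robot;
- a list of at most K open bins, each with its number of free units.

The initial state has S = ∅, all frontiers at 0, and no bins.

**Algorithm 1** (for a narrow instance)

1. List 𝒵, the time grids and all states.
2. Create the following arcs between states.
   - *Open* (weight 0). Add an empty bin on some robot i that starts at or after y_i. Set y_i to its right endpoint.
   - *Close* (weight 0). Remove one bin from the list.
   - *Advance*. Replace S by a set S′ ∈ 𝒵 with S ⊊ S′, and deduct a chosen number of free units from each open bin. The weight is the largest credit obtainable by placing tasks of S′ ∖ S, each at most once, into the deducted units.
3. Find a maximum-weight path from the initial state.
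4. Let each robot run the tasks placed along this path, bin by bin.

The weight of an Advance arc comes from a knapsack recursion. It scans S′ ∖ S and stores the best credit for each of the at most (3n + 1)^K vectors of consumed units.

For a general instance, we run Algorithm 1 on the κ instances of Lemma 1 and return the best converted schedule.

### C. Performance Analysis

We show in turn that the output is feasible, that the running time is polynomial, and that the payoff is almost optimal.

**Lemma 3.** Every path from the initial state yields a schedule whose payoff is at least the weight of the path.

*Proof.* The set S only grows, so each task is placed at most once. The frontiers make the bins of one robot non-overlapping, and all of them end by B_i. The tasks in a bin fit in its length. Each therefore completes no later than the time at which it was credited. ∎

**Theorem 1.** On an input of length ℓ, the algorithm runs in time ℓ^{O(mε⁻³ log(m/ε))}.

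*Proof.* Open increases a frontier and Advance enlarges S. Close changes neither and shortens the list. Hence the graph is acyclic, and a maximum-weight path can be found in time polynomial in its size.

Each time grid has ℓ^{O(k)} points, so there are ℓ^{O(k)} possible bins and ℓ^{O(kK)} states. Arc weights are computable within the same bound. Finally, Δ = O(κ log κ + log m), so kK = O(mκ³ log(mκ)). ∎

It remains to exhibit a heavy path. Fix an optimal schedule in which every scheduled task earns a positive payoff. Write C_j for the completion time of task j and w_j for its payoff.

**Stages.** Consider one robot i. For e ≥ 0, let T_e be the first time at which its completed tasks satisfy

$$\sum_j\min\{p_{ij},2^e\}\ \ge\ k\,2^e,$$

with T_e = ∞ if this never happens. Since min{p, 2^{e+1}} ≤ 2 min{p, 2^e}, we have T_e ≤ T_{e+1}.

*Stage 0* consists of the tasks completed by T_0. For e ≥ 1, *stage e* exists if T_{e−1} < ∞, and it consists of the tasks completed in (T_{e−1}, T_e]. A stage may be empty, and every existing stage has e ≤ E.

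For each existing stage e ≥ 1, we call (i, e) a *checkpoint*, with time t_{i,e} = T_{e−1}. By the minimality of T_e, for every e ≥ 0,

$$\sum_{j\text{ in stages}\,\le e}\min\{p_{ij},2^e\}\ \le\ (k+1)2^e. \tag{1}$$

**Lemma 4.** One can delete tasks of total payoff at most εOPT so that, for every checkpoint (i, e), the deleted tasks completed by robot i by time t_{i,e} have total duration at least 11·2^e.

*Proof.* Color each robot's tasks with κ colors, in execution order. Give each task the color whose current total duration is smallest.

Suppose that at time t_{i,e} some color has total duration below 22·2^{e−1}. Then every task so far was added to a color whose total was below this value. In each color, the sum of min{p_ij, 2^{e−1}} is therefore less than 23·2^{e−1}. Summing over colors gives less than k·2^{e−1}, which contradicts the definition of T_{e−1}.

So every color has the required duration at every checkpoint. On each robot, delete the color of smallest payoff. ∎

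**Building the bins.** We put the remaining tasks of robot i into bins, keeping their order.

- Each task of stage 0, and each task of stage e ≥ 1 with p_ij > 2^e, gets its own *single bin*. This bin has one unit, of size p_ij.
- The other tasks of stage e ≥ 1 are cut greedily into maximal consecutive runs of total duration at most 2^e. Each run gets a *run bin* with unit 2^e/n and exactly the number of units it consumes, which is at most 2n.
- Each stage e ≥ 1 begins with an empty *reserve bin* of 3n units of size 2^e/n.

By Lemma 2(a), the reserve bin of (i, e) can hold all of L_i(t_{i,e}, e).

We lay these bins out consecutively from time 0, with one adjustment. At the start of stage e ≥ 1, let X be the set of tasks laid out so far with p_ij > 2^e. We insert less than 2^e/n idle time so that the current time minus Σ_{j∈X} p_ij is a multiple of 2^e/n.

**Lemma 5.** Each stage has at most 5k bins, and all bin endpoints lie in 𝒯_i. The bin of task j ends by C_j, and the reserve bin of (i, e) ends by t_{i,e}. In particular, all bins end by B_i.

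*Proof.* By (1), a stage has at most k + 1 single bins. These split its runs into at most k + 2 groups. Two consecutive runs in a group have total duration above 2^e. By (1) again, there are at most 2(k + 1) + (k + 2) runs. Including the reserve, the stage has at most 4k + 6 ≤ 5k bins.

Stage e ≥ 1 adds at most 5·2^e to the durations of its tasks: 2^e for idle time, 2^e for rounding, and 3·2^e for the reserve. The total added through stage e is less than 10·2^e.

In stage 0, each endpoint is a sum of at most k + 1 durations. In stage e ≥ 1, each bin adds either one task with p_ij > 2^e or a multiple of 2^e/n. By (1), at most k + 1 tasks so far have p_ij > 2^e. The remaining time is at most (k + 1)2^e + 10·2^e. So all endpoints lie in 𝒯_i.

The timing claim is clear for stage 0. Before stage e ≥ 1, Lemma 4 removed duration at least 11·2^e. The reserve therefore ends by t_{i,e} − 11·2^e + 10·2^e ≤ t_{i,e}. For a task j of this stage, the later tasks in its bin take time at most 2^e. Its bin thus ends by C_j − 11·2^e + 10·2^e + 2^e = C_j. ∎

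**Stale tasks.** If task j is in stage s of robot i, define its *level* as

$$\lambda_j=\max\{s,\lceil\log_2p_{ij}\rceil\}.$$

By (1), the tasks of level λ on one robot have total duration at most (k + 1)2^λ.

Put e = λ_j + Δ. We call j *stale* if checkpoint (i, e) exists, j is alive at t_{i,e}, and j ∉ L_i(t_{i,e}, e).

**Lemma 6.** The stale tasks have total payoff at most εOPT.

*Proof.* Fix a robot i. For each checkpoint (i, e), write G_e = G_i(t_{i,e}, e). Let θ_e be the density of the first candidate not in G_e, with θ_e = 0 if there is none. We first show that

$$\sum_e\theta_e2^e\ \le\ 12\,\mathrm{OPT}. \tag{2}$$

If θ_e > 0, then G_e has total duration above 2^{e−1}, because the first excluded candidate takes time at most 2^{e−1}. All members of G_e have density at least θ_e.

Restrict e to one residue class modulo 3. The earlier sets in this class have total duration at most 2^{e−3} + 2^{e−6} + … ≤ 2^e/7. So if θ_e > 0, the tasks of G_e lying in no earlier set of the class have total duration at least 2^{e−2}. Their values v_j sum to at least θ_e2^{e−2}.

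Run these tasks in the reserve of (i, e), for each e in the class, and run nothing else. No task is repeated. Each has a_ij > 0 and, by Lemma 5, completes while alive, so it earns at least v_j. This schedule earns at most OPT. Adding the three classes gives (2).

Now let j be a stale task of level e − Δ on robot i. It is alive at t_{i,e}, has a_ij > 0, and has p_ij ≤ 2^{e−Δ} ≤ 2^{e−1}. It is thus a candidate outside G_e, and

$$w_j\le Rv_j\le R\,\theta_e\,p_{ij}.$$

The stale tasks of this level earn at most Rθ_e(k + 1)2^{e−Δ} in total. Summing with (2) over all levels and robots gives at most 12mR(k + 1)2^{−Δ}OPT ≤ εOPT. ∎

Delete the stale tasks, leaving the bins unchanged. The surviving tasks earn at least (1 − 2ε)OPT in the optimal schedule.

**Steps.** List the checkpoints of all robots by time as c_1, …, c_H. Break ties so that each robot's checkpoints stay in stage order.

Let S_0 = ∅. For 1 ≤ h ≤ H, let S_h be the union of the sets Z_i(t_{i,e}, e) over the first h checkpoints. Let S_{H+1} be the set of all tasks. By Lemma 2(c), only the latest checkpoint of each robot matters in the union, so every S_h belongs to 𝒵. The *step* of task j is the least h with j ∈ S_h.

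Let e_i(h) be the largest e such that (i, e) is among the first h checkpoints, or 0 if there is none. Set e_i(H + 1) = e_i(H). Note that 0 ≤ e_i(h) − e_i(h − 1) ≤ 1.

A single bin has the level of the task it was made for. A run bin or reserve bin has level equal to its stage. Thus each task has the same level as its own bin. A bin on robot i with stage s and level λ is *open at step h* if

$$s\ \le\ e_i(h)\ \le\ \lambda+\Delta. \tag{3}$$

**Lemma 7.** At most K bins are open at any step. All surviving tasks can be placed, within bin capacities, so that each task j lies in a bin that is open at its step and is credited at least w_j.

*Proof.* Fix a robot i and a step h, and let e = e_i(h). Stages e − Δ through e contain at most 5k(Δ + 1) bins. An open bin from an earlier stage must be a single bin with p_ij > 2^{e−Δ−1}. By (1) there are at most k + 1 of these. Summing over robots gives the bound K.

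Now take a surviving task j, with robot i, stage s, level λ and step h. We place it either in its own bin or in a reserve whose shortlist contains it. All such placements together respect the capacities.

*Case 1: s ≤ e_i(h) ≤ λ + Δ.* The task's own bin is open. By Lemma 5, it is credited at least w_j there.

*Case 2: e_i(h) < s.* Then h ≤ H, and checkpoint (i, s) comes after c_h. Write c_h = (i′, e′), and let t be its time. We have t ≤ t_{i,s} < C_j, so f_j(t) ≥ w_j > 0.

Since j ∈ Z_{i′}(t, e′), it follows that j ∈ L_{i′}(t, e′) and f_j(t) ≤ a_{i′j}. The reserve of (i′, e′) is open at step h and ends by t. It credits j with at least f_j(t) ≥ w_j.

*Case 3: e_i(h) > λ + Δ.* Put e = e_i(h − 1), so e ≥ λ + Δ. Both (i, λ + Δ) and (i, e) are among the first h − 1 checkpoints. Neither settles j, so j is alive at both.

Because j is not stale, it is on the shortlist of (i, λ + Δ). By Lemma 2(b), it is also on the shortlist of (i, e). As it is not settled there, f_j(t_{i,e}) > a_ij. The reserve of (i, e) therefore credits j with a_ij ≥ w_j. This reserve is open at step h, since e ≤ e_i(h) ≤ e + 1. ∎

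**Theorem 2.** For shared deadlines, the algorithm returns a schedule with payoff at least (1 − 5ε)OPT. It is therefore a PTAS for every fixed number of robots. In particular, generalized incremental knapsack has a PTAS.

*Proof.* We construct a path for a narrow instance. For h = 1, …, H + 1, do the following.

1. Close the bins that no longer satisfy (3).
2. Open the bins that satisfy (3) for the first time, in time order on each robot.
3. If S_h ≠ S_{h−1}, advance to S_h, deducting the units that Lemma 7 assigns to the tasks of step h.

Each e_i(h) is nondecreasing. Hence every bin is open during consecutive steps, and each robot's bins are opened in time order. By Lemmas 5 and 7, all these moves are arcs of the graph. By Lemmas 4, 6 and 7, the path has weight at least 1 − 2ε times the optimum of the narrow instance.

Lemmas 1 and 3 now give the ratio (1 − 2ε)²(1 − ε) ≥ 1 − 5ε for the original instance. Theorem 1 bounds the running time, and the last claim follows from the reduction in Section III. ∎

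## V. Results for Larger Teams and a Hardness Bound

We now let m be part of the input and allow arbitrary nonincreasing g_ij. Two robots have the same *type* if their durations, payoff functions and budgets agree.

For a feasible sequence Q of robot i, let val_i(Q) be its payoff. The configuration linear program is

$$\max\sum_{i,Q}\mathrm{val}_i(Q)\,x_{iQ}\quad\text{s.t.}\quad\sum_Qx_{iQ}\le1\ \ \forall i,\qquad\sum_{i}\sum_{Q\ni j}x_{iQ}\le1\ \ \forall j,\qquad x\ge0.$$

Its optimum LP* is at least OPT.

**Lemma 8.** For fixed ε ∈ (0, 1/2), a feasible solution of value at least (1 − 2ε)LP*, with polynomially many nonzero variables, can be found in polynomial time.

*Proof.* We follow [11]. The dual minimizes Σ_i y_i + Σ_j π_j over y, π ≥ 0, subject to y_i ≥ val_i(Q) − Σ_{j∈Q} π_j.

Given task prices π, apply Theorem 2 to each robot alone, with payoffs max{g_ij(t) − π_j, 0}. After discarding tasks that earn zero, we have a sequence whose net payoff is at least 1 − ε times the best possible. If none of these sequences violates its dual constraint, then (y/(1 − ε), π) is dual feasible.

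Run the ellipsoid method with this separation routine and the extra constraint Σ_i y_i + Σ_j π_j ≤ z. If z < (1 − ε)LP*, no point can be accepted. The method then produces polynomially many constraints proving infeasibility. By duality, the primal restricted to the corresponding sequences has value above z.

Let F be the best one-task payoff, so that F ≤ LP* ≤ nF. Trying the values z = nF(1 − ε)^r down to F/4 proves the claim. ∎

**Theorem 3.** Fix ε ∈ (0, 1/5). Each of the following ratios is achievable in deterministic polynomial time.

(a) 1 − 1/e − 2ε for any team.

(b) 1 − 4ε if every type has at least 2ε⁻² ln(1/ε) robots.

(c) 1 − 5ε for any number of identical robots.

*Proof.* Take x from Lemma 8.

(a) Each robot i independently picks Q with probability x_{iQ}. Each task is kept only on a robot where it earns most.

Fix a task and a threshold y ≥ 0. Let z_i be the probability that robot i picks a sequence in which the task earns more than y. Since Σ_i z_i ≤ 1,

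$$1-\prod_i(1-z_i)\ \ge\ (1-1/e)\sum_iz_i.$$

Integrating over y and summing over tasks gives the ratio in expectation.

(b) Each task j independently picks a pair (i, Q) with j ∈ Q, with probability (1 − ε)x_{iQ}, and otherwise picks nothing. It requests its half-open execution interval in Q, on the type of robot i. If that type has q robots, reject the request when at least q other requests on the type contain its starting point.

At most q accepted intervals of a type contain any one point, because the last of them to start has its starting point in all the others. Assigning them greedily by starting time therefore uses at most q robots.

Condition on a given request. The number of other requests on its type containing its starting point is a sum of independent Bernoulli variables with mean at most (1 − ε)q. By Bernstein's inequality, the request is rejected with probability at most exp(−ε²q/2) ≤ ε. The expected ratio is at least (1 − 2ε)(1 − ε)² ≥ 1 − 4ε.

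Both roundings can be derandomized by conditional expectations. In (a), the expectations are sums of the products above. In (b), they are weighted sums of tail probabilities of Bernoulli sums, which dynamic programming computes exactly.

(c) If m ≥ 2ε⁻² ln(1/ε), use (b). Otherwise m is bounded in terms of ε. Identical robots have shared deadlines, so Theorem 2 applies. ∎

Theorem 2 cannot be extended to arbitrary robot-dependent deadlines.

**Theorem 4.** Unless P = NP, there is no PTAS for two robots with robot-dependent durations and hard deadlines, even when all payoffs are 0 or 1.

*Proof.* Represent an integer interval [l, r) by duration 3^r − 3^l and deadline 3^r. Tasks with disjoint intervals can all finish on time, each running during [3^l, 3^r).

Suppose instead that [l, r) and [l′, r′) overlap, with r ≤ r′. Then l, l′ ≤ r − 1, so the two durations sum to at least 3^{r′} + 3^{r−1}. One of the two tasks must be late.

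Take a cubic graph with vertices 0, …, ν − 1, and number its edges.

- For each vertex u, create a task with interval [3u, 3u + 3) on robot 1 and no payoff on robot 2.
- For each of the three edges at u, create a task. On robot 1, these three tasks get the three unit subintervals of [3u, 3u + 3).
- On robot 2, both tasks belonging to edge number b get the interval [b, b + 1).

Each listed option pays 1 if completed on time, and the budgets exceed all deadlines.

Two options conflict exactly when they overlap on one robot or belong to the same task. The conflict graph is thus the cubic graph with four new vertices inserted into every edge. An edge contributes at most two of these vertices to an independent set, and only one if both its ends are chosen.

Hence OPT = α + 3ν, where α ≥ ν/4 is the independence number of the cubic graph. Moreover, a schedule of payoff V yields an independent set of size at least V − 3ν. A PTAS would therefore give one for independent set in cubic graphs, which is APX-hard [17]. ∎

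## VI. Summary

We gave a PTAS for task assignment with unequal durations and shared soft deadlines, for any fixed number of robots and for any number of identical robots. The one-robot case gives a PTAS for generalized incremental knapsack. Used as each robot's response to task prices, it also gives the guarantees of Theorem 3 for larger teams.

Unless P = NP, Theorem 2 cannot be strengthened in any of three directions. There is no fully polynomial scheme for one robot [6]. There is no PTAS for an unrestricted number of heterogeneous robots [10]. There is no PTAS for two robots with their own deadlines (Theorem 4).

*Future work.* The exponent in Theorem 1 is large, and we do not know whether it can be made independent of ε. Our schemes do not cover teams that mix a few exceptional robots with a large uniform fleet. The team algorithms are also centrally coordinated, and matching their guarantees with an auction using only neighbor communication remains open.
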